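# A COUNTING PROOF OF THE SAMPLING THEOREM FOR SPARSE-GRAPH-CODED FILTER BANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Öçal, Li and Ramchandran showed that a random sparse-graph-coded filter bank, helped by a single-ton oracle, recovers any fixed multiband signal from noiseless samples at 1.23 times the Landau rate. The cost is linear in the number of samples, and the failure probability is $O(1/N)$ as the number $N$ of spectral bands grows. We give a short, self-contained proof. The usual arguments follow the peeling decoder through time and then count small stopping sets separately. We instead *jam* some channels and use the fact that the probabilities of the decoder's final states sum to one. This identity bounds the probability of stalling at every size at once. It also gives any rate above twice the Landau rate without the oracle, for an irregular filter bank with random phases and a small extra layer of channels.

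*Index Terms*— Spectrum-blind sampling, peeling decoder, stopping sets, generating functions.

## 1. INTRODUCTION

A signal with a sparse spectrum can be sampled far below its Nyquist rate. If the frequency support is known, the benchmark is its measure $f_L$, the Landau rate [1]. If it is unknown, the benchmark is $2f_L$ [2].

Öçal, Li and Ramchandran [3] approach this problem with filters that alias the spectrum according to a sparse random graph, so that reconstruction becomes peeling. Their main theorem states that rate $1.23f_L$ suffices when an oracle identifies the channels that carry a single band. They defer its proof to a longer manuscript, and the underlying framework is analyzed by density evolution in [4]. The difficulty is to show that a random 3-uniform hypergraph just below its peeling threshold has an empty 2-core, with failure probability inversely proportional to its size.

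The proofs of this fact that we know have two stages. The first follows the decoder until a small fraction of the graph remains, using differential equations [5, 6] or a tree approximation with concentration [7]. The second excludes small stopping sets by a separate count. Recent work on related ensembles keeps this plan [8]. The simplest version we know is that of Janson and Luczak [9], who embed the decoder in continuous time and use uniform laws of large numbers for death processes. Their proof is written for graphs, gives failure probability $o(1)$, and still needs the second stage.

In this work we look only at the state in which the decoder stops. Its probability is an explicit factor for the stalled part times an unknown factor for the peeled part. This decomposition is the basis of the exact finite-length recursion of Di, Proietti, Telatar, Richardson and Urbanke [10], the closest precedent for our argument. We also jam channels at random. Bollobás and Riordan [11] use randomly marked vertices in a similar way to enlarge a different kind of core.

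Our contribution is the observation that the unknown factor need not be computed. It is the same with and without jamming, and total probability in the jammed model bounds it well enough to reach the sharp threshold. The proof therefore needs no stochastic process, no tree limit, no concentration estimate for the decoder, and no second stage. The threshold itself is classical [7]. To our knowledge, this derivation is new.

### 1.1. Organization and Notation

Section 2 gives the model and the decomposition, and Section 3.1 proves the theorem of [3]. Sections 3.2 and 3.3 are not needed for that proof; they lower the rate and remove the oracle. Section 4 concludes.

We write $[z^m]F(z)$ for the coefficient of $z^m$ in $F$, and put
$$g(z)=e^z-1-z,\qquad g_\eta(z)=g(z)+\eta e^z .$$

## 2. MAIN IDEA AND FORMULATION

Let $\mathrm{BandLimited}(f_{\max},f_L)$ consist of the finite-energy signals whose frequency support is a finite union of intervals in $[0,f_{\max})$ of total length $f_L>0$. Cut $[0,f_{\max})$ into $N$ bands of width $B=f_{\max}/N$, and write
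$$x(t)=\sum_{k=0}^{N-1}x_k(t)e^{2\pi\mathrm{i}kBt}.$$
Each $x_k$ is bandlimited to $[0,B)$, so it is determined by the samples $x_k[n]=x_k(n/B)$. A band is *active* if $x_k\neq0$. If the support consists of $I$ intervals, the number $K$ of active bands satisfies
$$K\le K_0+2I,\qquad K_0:=f_L/B=Nf_L/f_{\max}.\tag{1}$$

### 2.1. Sampling Framework and Objective

The filter bank of [3] is specified by a bipartite graph between the $N$ bands and $R$ channels. Channel $r$ passes its adjacent bands through an ideal filter and is sampled at rate $B$, which gives
$$y_r[n]=\sum_{k\sim r}x_k[n].$$
The total rate is $f_s=RB$. When a channel carries exactly one unrecovered active band, the *single-ton oracle* returns the index and sample of that band. The *peeling decoder* subtracts this sample from the band's channels and repeats.

At each instant the decoder examines every channel once, and afterwards examines only channels that it has just changed. With bounded band degrees, it thus uses $O((R+K)B)$ operations per unit time.

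A set of bands is a *stopping set* if no channel receives exactly one edge from it. The decoder can stall only on a nonempty stopping set. If the active bands contain none, it succeeds at all instants $n$ simultaneously, and $x(t)$ is recovered. We must bound the probability that they contain one, for a fixed signal and a random graph.

### 2.2. Proof Idea Through an Example

Take four active bands with channel sets $\{1,2,3\}$, $\{1,2,3\}$, $\{3,4,5\}$ and $\{4,5,6\}$. The decoder removes the fourth band through channel 6 and the third through channel 5. It then stalls on $U=\{1,2,3\}$.

Now change the inside of $U$. We may add another copy of $\{1,2,3\}$, or delete a copy and forbid the decoder to use channels 1, 2 and 3. Either way, it makes the same two moves and stops on the same set $U$.

A failure therefore shares its peeled part with many outcomes of a model with forbidden channels. Below the threshold, those outcomes together turn out to be much more likely than the failure. Since their total probability is at most one, failure is rare.

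### 2.3. Generalized Decoder with Jammed Channels

Let $J$ be a set of *jammed* channels, which the decoder may not use. We allow multiple edges and count them with multiplicity. A set of bands is *$J$-stopping* if no channel outside $J$ receives exactly one edge from it.

The decoder ends at a $J$-stopping set. It never removes a member of such a set, because no channel would allow the first such removal. Hence it ends at the largest $J$-stopping set, the *$J$-core*. For $J=\emptyset$ we simply say *core*. The *footprint* consists of $J$ and all channels touched by the $J$-core.

**Lemma 1.** *Let $J\subseteq U$ be sets of channels. Call a band inner if all its edges end in $U$, and outer otherwise. The footprint equals $U$ if and only if*

*(a) every channel of $U\setminus J$ receives at least two edges from inner bands, and*

*(b) the outer bands, taken alone, peel completely when $U$ is jammed.*

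*In that case the $J$-core is the set of inner bands.*

*Proof.* Suppose the footprint is $U$. The decoder uses no channel of $U$, since each is jammed or holds an edge of the $J$-core throughout. So no inner band is removed. Every band of the $J$-core is inner, so the $J$-core is exactly the set of inner bands. This gives (a), and the decoder's run gives (b).

Conversely, the removals in (b) stay legal when the inner bands are present, because these touch no channel outside $U$. By (a), the inner bands form a $J$-stopping set that touches all of $U\setminus J$. ∎

Condition (b) involves neither $J$ nor the inner bands. This is what the proof exploits.

## 3. SPARSE-GRAPH-CODED FILTER BANK ANALYSIS

### 3.1. Oracle-based Reconstruction with the Regular Ensemble

**Definition 1** (Regular ensemble [3]). *In $\mathcal G^N_{\rm reg}(R,d)$, the bands are joined to independent, uniformly random $d$-element sets of channels.*

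**Theorem 1** ([3, Theorem 1]). *Let $x(t)\in\mathrm{BandLimited}(f_{\max},f_L)$. Draw the filter bank from $\mathcal G^N_{\rm reg}(R,3)$ with $R=\lfloor1.23K_0\rfloor$, so that $f_s\le1.23f_L$. For all sufficiently large $N$, peeling with a single-ton oracle reconstructs $x(t)$ exactly with probability at least $1-O((f_{\max}/f_L)/N)$, using $O(f_L)$ arithmetic operations per unit time. The implied constants are absolute.*

Since $0.815\cdot1.23>1$, (1) gives $K\le0.815R$ for large $N$. The cost is then $O(RB)=O(f_L)$, and $1/R=O((f_{\max}/f_L)/N)$. By Section 2.1, it remains to prove the following.

**Proposition 1.** *If $K\le0.815R$ bands choose independent uniform 3-element sets of $R$ channels, they contain a nonempty stopping set with probability $O(1/R)$.*

*Proof.* **Step 1: A Poisson number of bands.** Let $c=49/20$, so that $0.815<c/3<1$. Take a Poisson number of bands with mean $cR/3$, and let each choose three channels independently and uniformly. Call a band *proper* if its channels are distinct, which has probability $1-O(1/R)$.

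By Chebyshev's inequality, except with probability $O(1/R)$, there are at most $R$ bands and at least $K$ proper ones. The first $K$ proper bands are then distributed as in the proposition. A nonempty stopping set among them has at least two members and lies in the core. Writing $p_s$ for the probability that the core has exactly $s$ bands, it suffices to show that
$$\sum_{s=2}^Rp_s=O(1/R).\tag{2}$$

**Step 2: Total probability.** Fix $J\subseteq U$. By Poisson splitting, the inner and outer bands are independent, and the number of inner bands is Poisson with mean $\lambda_U=c|U|^3/(3R^2)$.

List the channel choices of the inner bands as a word over $U$. A given word of length $3s$ has probability $e^{-\lambda_U}(c/(3R^2))^s/s!$. The number of such words satisfying (a) is $(3s)!\,[z^{3s}]\,g(z)^{|U\setminus J|}e^{|J|z}$. By Lemma 1, the probability that the footprint is $U$ and the $J$-core has $s$ bands is therefore
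$$q(U)\,w_s\,[z^{3s}]\,g(z)^{|U\setminus J|}e^{|J|z},\qquad w_s=\frac{(3s)!}{s!}\Big(\frac{c}{3R^2}\Big)^s,\tag{3}$$
where $q(U)=e^{-\lambda_U}\Pr(\text{(b) holds for }U)$.

Put $Q(y)=\sum_Uq(U)y^{|U|}$, a polynomial with nonnegative coefficients. Taking $J=\emptyset$ in (3) gives
$$p_s=w_s[z^{3s}]\,Q(g(z)).\tag{4}$$
For each $J$, the probabilities (3) sum to one over $U\supseteq J$ and $s\ge0$. Multiply by $\eta^{|J|}$, for any $\eta>0$, and sum over $J$. The binomial theorem gives
$$\boxed{\ \sum_{k\ge0}w_k[z^{3k}]\,Q(g_\eta(z))=(1+\eta)^R.\ }\tag{5}$$

**Step 3: Comparing (4) with (5).** Fix $2\le s\le R$, and define $\rho\in(0,2)$ and $\theta$ by
$$3s=cR\rho^3,\qquad\theta=c\rho^2 .$$
The ratio $w_k/w_{k-1}=c(3k-1)(3k-2)/R^2$ is less than $\theta^3=c(3s/R)^2$ for $1\le k\le s$, and greater for $k>s$. Hence
$$w_k\theta^{-3k}\ge w_s\theta^{-3s}\qquad\text{for all }k\ge0.\tag{6}$$

Given $\tau>1$, choose $\eta=e^{-\theta}\big(g(\tau\theta)-g(\theta)\big)$, so that $g_\eta(\theta)=g(\tau\theta)$.

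The sum in (5) sees only exponents divisible by 3, but this loses little. Let $X_1,X_2,\dots$ be independent with probability generating function $g_\eta(\theta z)/g_\eta(\theta)$. Since $g(\tau\theta)\ge\tau^2g(\theta)$,
$$\kappa:=\Pr(X_1=0)=\eta/g(\tau\theta)\ge e^{-\theta}(1-\tau^{-2}).$$
Split $X_1,\dots,X_u$ into three equal blocks and at most two leftovers. With probability at least $\kappa^2/27$, the leftovers vanish and all three block sums take their most likely residue modulo 3. The total is then divisible by 3. Thus, for every $u\ge0$,
$$\sum_k\theta^{3k}[z^{3k}]\,g_\eta(z)^u\ge\frac{\kappa^2}{27}\,g(\tau\theta)^u.\tag{7}$$

Insert (6) and (7) into (5). Then keep only the term of degree $3s$ in the series $Q(g(z))$ at $z=\tau\theta$, and use (4):
$$(1+\eta)^R\ \ge\ \frac{\kappa^2}{27}\,w_s\theta^{-3s}\,Q(g(\tau\theta))\ \ge\ \frac{\kappa^2}{27}\,\tau^{3s}p_s .$$
By convexity of $g$, we have $\eta\le e^{-\theta}(\tau-1)\theta(e^{\tau\theta}-1)$. Using $1+\eta\le e^\eta$ and $R\theta=3s/\rho$, we obtain
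$$p_s\le\frac{27}{\kappa^2}\,\beta^{3s},\qquad\text{where}\quad\beta=\frac{e^{(\tau-1)\varphi}}{\tau},\quad\varphi=\frac{e^{\tau\theta}-1}{\rho\,e^{\theta}}.\tag{8}$$

**Step 4: Choosing $\tau$.** The value of $c$ ensures that
$$1-e^{-c\rho^2}<\rho\qquad\text{for all }\rho>0.\tag{9}$$
This is clear for $\rho\ge1$. On $[0,1)$, the function $-\ln(1-\rho)-c\rho^2$ starts at zero and is strictly increasing except on $[2/7,5/7]$. Its value at $5/7$ is $\ln(7/2)-5/4$, which is positive because $e^5<150<(7/2)^4$. This proves (9).

Regard $\varphi$ as a continuous function of $(\tau,\rho)\in[1,2]\times[0,2]$, with value zero at $\rho=0$. By (9), $\tau\varphi<1$ when $\tau=1$. By compactness, some fixed $\tau_0>1$ gives $\varphi\le1/\tau_0$ for all $\rho\in[0,2]$. This choice yields
$$\beta\le\gamma:=e^{1-1/\tau_0}/\tau_0<1 .$$

If $\rho\le1/4$, we may instead take $\tau=\rho^{-1/2}\ge2$. Then $\tau\theta<1$, so $(\tau-1)\varphi\le2\tau^2\theta/\rho=2c<5$ and $\beta\le e^5\sqrt\rho$. If $\rho>1/4$, then $e^5\sqrt\rho$ exceeds $\gamma$ anyway.

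For both choices, $\kappa$ is bounded below by a positive absolute constant. Since $3s\ge6$,
$$p_s=O\big(\min(\gamma,e^5\sqrt\rho)^{3s}\big)=O\big(\rho^3\gamma^{3s-6}\big)=O\big(s\gamma^{3s}/R\big).$$
Summing over $s$ proves (2), and with it Proposition 1 and Theorem 1. ∎

### 3.2. Oracle-based Reconstruction near the Landau Rate

After their theorem, the authors of [3] assert that an irregular ensemble lowers 1.23 to $1+\epsilon$ with the same failure probability. That assertion needs a small repair. Their ensemble has $\Theta(K)$ active bands of degree two and $\Theta(K^2)$ pairs of channels. With probability bounded away from zero, two of these bands choose the same pair and form a stopping set. We use the standard remedy of a small extra layer of degree three [6].

**Definition 2** (Irregular ensemble with an extra layer). *Let $D\ge2$ and $a_d=1/(d(d-1))$. Each band independently draws a degree $d\in\{2,\dots,D+1\}$ with probability proportional to $a_d$, and joins a uniform $d$-element set of $R$ channels. Independently, it joins a uniform 3-element set of $R'$ further channels.*

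The first layer has the edge degree distribution $\lambda_d\propto1/(d-1)$ of [3, 6].

**Theorem 2.** *Fix $0<\epsilon\le1$ and an integer $D>2/\epsilon$. Use Definition 2 with $R=\lfloor(1+\epsilon/2)K_0\rfloor$ and $R'=\lfloor\epsilon K_0/2\rfloor$. Then the conclusions of Theorem 1 hold, with the oracle and for sufficiently large $N$, at rate $f_s\le(1+\epsilon)f_L$. The implied constants depend on $\epsilon$ and $D$.*

*Proof.* The rate and cost follow from Section 2.1. If the first layer leaves at most $0.815R'$ bands, Proposition 1 shows that the independent second layer recovers them except with probability $O(1/R')$. It therefore suffices to show, for each fixed $\delta>0$, that the core of the first layer has at least $\delta R$ edges with probability $O(1/R)$. We repeat the four steps.

*Step 1.* Let $A(y)=\sum_{d=2}^{D+1}a_dy^d$. For each $d$, take an independent Poisson number of bands of degree $d$, with mean $Ra_d$ and independent uniform channel choices. We have $A(1)=D/(D+1)<1$ and $(1+\epsilon/2)A(1)>1$. By Chebyshev's inequality, except with probability $O(1/R)$, this model has at most $R$ bands and enough proper bands of each degree to contain a copy of the active graph. So it suffices to bound the probability $p'_m$ that its core has $m$ edges, for $\delta R\le m\le(D+1)R$.

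*Step 2.* Counting words by their length as before gives, for the corresponding polynomial $Q$,
$$p'_m=v_m[z^m]Q(g(z)),\qquad\sum_kv_k[z^k]Q(g_\eta(z))=(1+\eta)^R,$$
where $v_k=k!\,R^{-k}[y^k]e^{RA(y)}$.

*Step 3.* We need substitutes for (6) and (7), and can afford polynomial losses. Write $R^{O(1)}$ for a factor between $R^{-C}$ and $R^C$, with $C$ constant. For $2\le k\le R^2$, define $\rho_k>0$ by $k=R\rho_kA'(\rho_k)$, and put $\theta_k=A'(\rho_k)$. Then
$$[y^k]e^{RA(y)}=e^{RA(\rho_k)}\rho_k^{-k}\Pr\Big(\sum_d dZ_d=k\Big),$$
where the $Z_d$ are independent Poisson variables with means $\mu_d=Ra_d\rho_k^d=R^{O(1)}$. These means satisfy $\sum_d d\mu_d=k$.

There are nonnegative integers $z_d=\mu_d+O(1)$ with $\sum_d dz_d=k$. To find them, round the means down, lower a positive entry by one if the deficit is 1, and fill the deficit with twos and threes. Stirling's formula gives $\Pr(Z_d=z_d)=R^{O(1)}$ and $k!=R^{O(1)}(k/e)^k$. Hence
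$$v_k=R^{O(1)}\,\theta_k^k\,e^{RA(\rho_k)-k}.$$
Set $\rho=\rho_m$ and $\theta=\theta_m$. By $\ln a\ge1-1/a$ and the convexity of $A$,
$$k\ln(\theta_k/\theta)-k+RA(\rho_k)\ \ge\ R\big(A(\rho_k)-\theta\rho_k\big)\ \ge\ R\big(A(\rho)-\theta\rho\big),$$
with equality at $k=m$. Thus $v_k\theta^{-k}\ge R^{-C}v_m\theta^{-m}$ for $2\le k\le R^2$ and some constant $C$. This replaces (6).

Both $\rho$ and $\theta$ lie in a fixed compact subset of $(0,\infty)$. For $1<\tau\le2$, define $\eta$ and the $X_i$ as before. Then $\Pr(X_1\ge2)$ is bounded away from zero and $\mathbb E X_1=O(1)$. By Markov's inequality, $\Pr(2\le X_1+\dots+X_u\le R^2)$ is bounded away from zero for $1\le u\le R$ and large $R$. This replaces (7); the term $u=0$ contributes nothing to $p'_m$. Since $R\theta=m/\rho$, the same comparison gives $p'_m\le R^{O(1)}\beta^m$, with $\beta$ as in (8).

*Step 4.* For $0<\rho<1$ we have $\theta=\sum_{i=1}^D\rho^i/i<-\ln(1-\rho)$. So $1-e^{-\theta}<\rho$ for all $\rho>0$. Compactness again gives a fixed $\tau$ for which $\beta$ is at most a constant less than one. The sum of $p'_m$ over our range is therefore exponentially small in $R$. ∎

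### 3.3. Blind Reconstruction

As in [3], pair each channel with a second one that weights band $k$ by $\omega^k$, where $\omega=e^{2\pi\mathrm i/N}$. For particular signals, several bands can imitate a single one in such a pair. To prevent this, multiply all gains of band $k$ by $\xi_k$, where the $\xi_k$ are independent, uniform on the unit circle, and known to the decoder.

Let $T$ be the set of unrecovered bands in a channel whose samples at instant $n$ are nonzero. The two residual outputs are
$$y=\sum_{k\in T}\xi_kx_k[n],\qquad y'=\sum_{k\in T}\omega^k\xi_kx_k[n].$$
If $T$ is empty, then $y=0$. If $T=\{k\}$, then $y'/y=\omega^k$ and $x_k[n]=y/\xi_k$. If $|T|\ge2$, then for each $0\le\ell<N$ the difference $y'-\omega^\ell y$ is a nonzero linear form in the $\xi_k$, so it vanishes with probability zero.

There are only countably many triples $(n,T,\ell)$. Almost surely, then, testing whether $y\ne0$ and $y'/y$ is a power of $\omega$ does the work of the oracle at every instant. As in [3], we assume exact arithmetic and count the reading of a phase as one operation.

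**Corollary 1.** *With paired channels and random phases, Theorems 1 and 2 hold without the oracle, at rates at most $2.46f_L$ and $2(1+\epsilon)f_L$ respectively.*

## 4. CLOSING REMARKS

The proof of Proposition 1 loses nothing in the rate. It applies to every $c$ from $49/20$ up to, but excluding,
$$c^*=\min_{0<\rho<1}\frac{-\ln(1-\rho)}{\rho^2}\approx2.455,$$
with $0.815$ replaced by any constant below $c/3$. So 1.23 can be replaced by any constant above $3/c^*\approx1.222$, the known peeling threshold [7].

The order of the failure probability in Proposition 1 is also best possible. When $K$ is proportional to $R$, two bands choose the same three channels with probability of order $1/R$.
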